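# A planar inverse function theorem for nondegenerate semidifferentiable and lexicographically smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fold $t\mapsto|t|$ and the planar windings $z\mapsto z^k/|z|^{k-1}$, $k\ge2$, have nonsingular lexicographic derivatives but are not locally invertible. This article shows that they are the only obstructions to invertibility for maps $F:X\subset\mathbb R^n\to\mathbb R^n$ that are semidifferentiable at every point, with $F'(x;d)\neq0$ whenever $d\ne0$. At a dense subset of the points where such a map is not a local homeomorphism, it is topologically equivalent to a fold or a winding, times an identity map. Local invertibility is therefore characterized by winding numbers of planar loops, without Lipschitz continuity, semismoothness, or any assumption on orientation. For lexicographically smooth maps, this yields a necessary and sufficient point-based test for Lipschitz invertibility, and a version of Clarke's inverse function theorem that uses only segments between derivatives whose difference has rank at most two. It also shows that the Aubin property implies strong regularity for $C^1$ variational inequalities over products of $C^2$-cone reducible convex sets, exponential cones, and power cones.

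*Keywords:* nonsmooth analysis, inverse function theorem, lexicographic derivative, strong regularity

*2020 MSC:* 49J52, 26B10, 90C31, 57M12

## 1. Introduction

Sensitivity analysis for a nonsmooth equation $F(x)=y$ usually begins by showing that $F$ is locally invertible. For locally Lipschitz $F$, Clarke [1] requires every matrix in the convex hull of the limiting Jacobians to be nonsingular. This condition is sufficient but not necessary. Kummer [2] gives an exact condition in terms of a strict graphical derivative, whose chain rule is in general only an inclusion.

Nesterov's *lexicographic derivatives* [3] and the *directed subdifferential* of Baier, Farkhi, and Roshchina [4] instead obey exact calculus rules. Both are formed by iterating directional derivatives, and Khan [5] showed that they apply to the same locally Lipschitz scalar functions. Khan and Barton [6] differentiate an inverse lexicographically, once it is known to exist and to be Lipschitz. This article asks how such derivatives can decide whether the inverse exists.

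Nonsingularity is not enough, as two familiar examples show [7]. The map $t\mapsto|t|$ has derivatives $\pm1$. The complex map $z\mapsto z^2/|z|$ is two-to-one away from the origin, although all of its lexicographic derivatives have determinant $2$. The recursion studied in [5] suggests that higher dimensions contribute no further examples. Each step of that recursion removes one nonlinear variable, and a punctured space of dimension three or more has no nontrivial connected covering. The difficulty is that directional derivatives may vary discontinuously with the base point, and the set where invertibility fails has no evident structure.

The main theorem confirms this suggestion for every map $F:X\subset\mathbb R^n\to\mathbb R^n$ that is semidifferentiable at each point, with $F'(x;d)\ne0$ for $d\neq0$. Folds and windings are dense in the set where such a map is not a local homeomorphism. Thus $F$ is a local homeomorphism exactly when each derivative $F'(x;\cdot)$ that is nonlinear in at most two variables has winding number $\pm1$. Consequences are derived for lexicographically smooth maps, metrically regular maps, and variational inequalities.

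The closest earlier results are the following.

- For piecewise affine maps, Kuhn and Löwen [8] obtain invertibility from coherent orientation and a bound on the number of cells around each face of codimension two; see also [9]. This reduction to the plane uses a polyhedral subdivision.
- For semismooth and H-differentiable maps, Pang, Sun, and Sun [10] and Gowda [11] use orientation conditions together with an $n$-dimensional topological index.
- An everywhere differentiable map with nonsingular Jacobians is a local homeomorphism. This follows from work of Černavskii [12] and Väisälä [13], and Saint Raymond [14] gave a direct proof. It is the case of Corollary 3.2 below in which every derivative is linear.
- For discrete open maps, Church and Hemmingsen [15] derive the winding form when the image of the branch set is assumed to be a tame submanifold of codimension two. Church [16] treats light open maps of class $C^n$. Some such hypothesis is needed, since for $n\ge5$ a branch set can have dimension $n-4$; see [17].

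Here the tame submanifold is produced from semidifferentiability, and openness is not assumed. Section 2 collects definitions and standard tools, Section 3 states and proves the results, and Section 4 discusses their scope.

## 2. Mathematical background

Throughout, $n\ge2$, the set $X\subset\mathbb R^n$ is open, and norms are Euclidean. The open ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$, and $JF(x)$ denotes a Jacobian matrix. For continuous $F:X\to\mathbb R^n$, let
$$\Sigma(F):=\{x\in X: F\text{ is not a local homeomorphism at }x\}.$$
This set is closed in $X$. By invariance of domain, $x\notin\Sigma(F)$ exactly when $F$ is injective near $x$.

The Brouwer degree is written $\deg(F,D,y)$, and $\operatorname{ind}(F,x)$ is the local degree at a point that is isolated in its fiber [18]. On $X\setminus\Sigma(F)$ the index is locally constant and equals $\pm1$.

The following elementary fact will be called the *dilation criterion*. A continuous map $g$ on a convex open set is $C$-Lipschitz if $\limsup_{y\to x}\|g(y)-g(x)\|/\|y-x\|\le C$ at every $x$. In particular, a local homeomorphism with $\liminf_{y\to x}\|F(y)-F(x)\|/\|y-x\|\ge c>0$ at every $x$ has locally Lipschitz local inverses.

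### 2.1. Semidifferentiability and planar derivatives

Let $\mathcal H$ be the separable Banach space of continuous, positively homogeneous maps $\mathbb R^n\to\mathbb R^n$, with the supremum norm on the unit sphere.

**Definition 1.** A map $F:X\to\mathbb R^n$ is *semidifferentiable* at $x$ if there is $F'(x;\cdot)\in\mathcal H$ such that
$$F(x+h)=F(x)+F'(x;h)+o(\|h\|).$$

Semidifferentiability implies continuity at $x$. For locally Lipschitz maps it is equivalent to directional differentiability [9].

**Definition 2.** A map $\varphi\in\mathcal H$ is *nondegenerate* if $\varphi(d)\ne0$ for all $d\ne0$. Its *lineality space* is
$$\operatorname{lin}\varphi:=\{v:\varphi(h+v)=\varphi(h)+\varphi(v)\ \text{for all }h\}.$$
The codimension of this space is denoted $\nu(\varphi)$, and $\varphi$ is *planar* if $\nu(\varphi)\le2$.

By homogeneity, $\varphi(h+tv)=\varphi(h)+t\varphi(v)$ for $v\in\operatorname{lin}\varphi$ and all real $t$. Hence $\operatorname{lin}\varphi$ is a subspace on which $\varphi$ is linear.

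For nondegenerate $\varphi$, put $\deg\varphi:=\operatorname{ind}(\varphi,0)$. A linear homotopy shows that
$$\operatorname{ind}(F,x)=\deg F'(x;\cdot)\tag{1}$$
whenever $F'(x;\cdot)$ is nondegenerate.

Suppose that $\varphi$ is nondegenerate and $L\subset\operatorname{lin}\varphi$ is a subspace. Then $\varphi$ induces a nondegenerate map $\bar\varphi:\mathbb R^n/L\to\mathbb R^n/\varphi(L)$. In suitable linear coordinates, $\varphi(y,s)=(\bar\varphi(y),s+g(y))$. Deforming $g$ to zero gives
$$|\deg\varphi|=|\deg\bar\varphi|.\tag{2}$$
In particular, $|\deg\varphi|\le1$ if $\nu(\varphi)\le1$.

**Definition 3.** Let $\varphi$ be nondegenerate and planar, and choose $L$ of dimension $n-2$. The *winding number* $w(\varphi)$ is the absolute value of the winding number about zero of the image of a circle under $\bar\varphi$.

By (2), $w(\varphi)=|\deg\varphi|$, so the choice of $L$ is immaterial. The model maps are
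$$W_0(t,s):=(|t|,s)\quad\text{on }\mathbb R\times\mathbb R^{n-1},$$
$$W_k(z,s):=\big(z^k/|z|^{k-1},s\big)\quad\text{on }\mathbb C\times\mathbb R^{n-2},\qquad k\ge1,$$
with $W_k(0,s):=(0,s)$. They satisfy $w(W_k)=k$.

**Definition 4.** A map $F$ has *type $k$* at $x$ if $\Phi\circ F=W_k\circ H$ near $x$, where $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $H$ is a homeomorphism between open sets with $H(x)=0$.

### 2.2. Lexicographic smoothness

**Definition 5 (from [3]).** Let $F:X\to\mathbb R^n$ be Lipschitz near $x$. For $M=[m_1\ \cdots\ m_p]\in\mathbb R^{n\times p}$, set
$$F^{(0)}_{x,M}:=F'(x;\cdot),\qquad F^{(j)}_{x,M}:=[F^{(j-1)}_{x,M}]'(m_j;\cdot),\quad j=1,\dots,p.$$
The map $F$ is *lexicographically (L-)smooth* at $x$ if these iterated derivatives exist for all $p$ and $M$. If the columns of $M$ span $\mathbb R^n$, then $F^{(p)}_{x,M}$ is linear. Its matrix is the *L-derivative* $J_{\rm L}F(x;M)$, and $\partial_{\rm L}F(x)$ is the set of all such matrices.

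By [5, Theorem 3.1], a locally Lipschitz map is L-smooth at $x$ exactly when its components are directed subdifferentiable there. Each iterated derivative $\psi=F^{(p)}_{x,M}$ has the following properties [3, 19].

- **(L1)** The map $\psi$ is positively homogeneous, Lipschitz, and directionally differentiable on $\mathbb R^n$. The columns of $M$ lie in $\operatorname{lin}\psi$.
- **(L2)** For each $d$ there is $A\in\partial_{\rm L}F(x)$ with $\psi(d)=Ad$, namely $A=J_{\rm L}F(x;[M\ d\ I])$.

Finally, $\partial_{\rm B}F(x)$ denotes the set of limits of Jacobians $JF(x_j)$ at points of differentiability $x_j\to x$.

## 3. Main results

Section 3.1 describes how local invertibility can fail. Sections 3.2 and 3.3 apply this description to L-smooth maps and to metrically regular maps.

### 3.1. Relating local invertibility and planar derivatives

The principal result is stated first. Its proof follows two corollaries and two lemmas.

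**Theorem 3.1.** *Suppose that $F:X\to\mathbb R^n$ is semidifferentiable, with $F'(x;\cdot)$ nondegenerate, at every $x\in X$. Then $\Sigma(F)$ has a dense subset at each point $x$ of which:*

*(a) $F'(x;\cdot)$ is planar, and $k:=w(F'(x;\cdot))\ne1$;*

*(b) $F$ has type $k$ at $x$;*

*(c) near $x$, the set $\Sigma(F)$ is a Lipschitz graph, of dimension $n-1$ if $k=0$ and of dimension $n-2$ if $k\ge2$.*

*If, in addition, $F$ is Lipschitz near $x$ and $\|F'(y;d)\|\ge c\|d\|$ for some $c>0$, all $y$ near $x$, and all $d$, then both coordinate changes in (b) can be taken to be bi-Lipschitz.*

**Corollary 3.2 (inverse function theorem).** *Under the hypotheses of Theorem 3.1, $F$ is a local homeomorphism on $X$ if and only if*
$$w(F'(x;\cdot))=1\quad\text{at every }x\in X\text{ where }F'(x;\cdot)\text{ is planar}.\tag{3}$$

*Proof.* Necessity follows from (1). If (3) holds, then the dense subset in Theorem 3.1 is empty, and so is $\Sigma(F)$. ∎

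Neither hypothesis can be dropped. The Lipschitz map $z\mapsto z^2|z|^{-1}e^{i\log|z|}$ is a local diffeomorphism except at the origin, where it is neither semidifferentiable nor locally injective. The semidifferentiable map $(y,s)\mapsto(y,e^s\|y\|)$ on $\mathbb R^3\times\mathbb R$ is a local diffeomorphism off the $s$-axis, and its derivatives on that axis are not planar. Yet it collapses the axis to a point.

**Corollary 3.3 (implicit function theorem).** *Let $P$ be a metric space and let $G:P\times X\to\mathbb R^n$ be continuous, with $G(\bar p,\bar x)=0$. Suppose that each $G(p,\cdot)$ satisfies the hypotheses of Theorem 3.1 and condition (3). Then there is a ball $D$ about $\bar x$ such that, for all $p$ near $\bar p$, the map $G(p,\cdot)$ has exactly one zero in $D$. This zero depends continuously on $p$.*

*Proof.* By Corollary 3.2, $G(\bar p,\cdot)$ is injective on the closure of some ball $D$ about $\bar x$. For $p$ near $\bar p$, there are no zeros on $\partial D$, and $\deg(G(p,\cdot),D,0)=\pm1$. The local homeomorphism $G(p,\cdot)$ has constant index on $D$, so it has exactly one zero there. Continuity follows from uniqueness and compactness. ∎

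The first lemma is a relative form of the classical fact that an everywhere differentiable function is strictly differentiable on a residual set.

**Lemma 3.4.** *Let $F$ be semidifferentiable on $X$, and let $\Sigma$ be closed in $X$. The points $x_0\in\Sigma$ at which*
$$\lim_{\substack{x\to x_0,\ x\in\Sigma\\ h\to0}}\frac{\|F(x+h)-F(x)-F'(x_0;h)\|}{\|h\|}=0\tag{4}$$
*are dense in $\Sigma$. Here $x=x_0$ is permitted in the limit.*

*Proof.* Let $(\varphi_i)$ be dense in $\mathcal H$, and fix $\varepsilon>0$. Let $E_{ij}$ consist of those $x\in\Sigma$ for which $\mathbb B(x,2/j)\subset X$ and
$$\|F(x+h)-F(x)-\varphi_i(h)\|\le\varepsilon\|h\|\qquad\text{whenever }\|h\|\le1/j.$$
These sets cover $\Sigma$, and they are closed in $\Sigma$ because $F$ is continuous. Since $\Sigma$ is locally compact, Baire's theorem shows that the union $O_\varepsilon$ of their relative interiors is open and dense in $\Sigma$.

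If $x_0$ is relatively interior to $E_{ij}$, then $\|F'(x_0;\cdot)-\varphi_i\|\le\varepsilon$. Hence the upper limit of the quotient in (4) is at most $2\varepsilon$. Thus (4) holds on the dense set $\bigcap_m O_{1/m}$. ∎

The next lemma describes the geometry near such a point. Its chord argument is of the kind used for singular sets of convex functions [20].

**Lemma 3.5.** *Let $F$ satisfy the hypotheses of Theorem 3.1, and put $\Sigma:=\Sigma(F)$. Suppose that (4) holds at $x_0=0\in\Sigma$ and that $F(0)=0$. Write $\varphi:=F'(0;\cdot)$, $L:=\operatorname{lin}\varphi$, and $c:=\min_{\|d\|=1}\|\varphi(d)\|$. There is a ball $D=\mathbb B(0,r)$ with $\bar D\subset X$ for which the following hold.*

*(a) For all $x\in\Sigma\cap\bar D$ and $y\in\bar D$,*
$$\|F(y)-F(x)-\varphi(y-x)\|\le\tfrac c4\|y-x\|,\qquad\|F(y)-F(x)\|\ge\tfrac{3c}4\|y-x\|.\tag{5}$$

*(b) The set $\Sigma\cap\bar D$ lies in the graph $\Gamma$ of a Lipschitz map $L\to L^\perp$. The set $F(\Sigma\cap\bar D)$ lies in the graph $\Gamma'$ of a Lipschitz map $\varphi(L)\to\varphi(L)^\perp$.*

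*(c) If $\operatorname{ind}(F,\cdot)$ is constant on $N\setminus\Sigma$ for some neighborhood $N$ of $0$, then $|\deg\varphi|\ge2$.*

*Proof.* For small $r$, the first inequality in (5) follows from (4), and it implies the second.

For (b), consider pairs of distinct points $x_j,x_j'\in\Sigma$ tending to $0$. Put $t_j:=\|x_j'-x_j\|$, and suppose that $(x_j'-x_j)/t_j\to v$. For any $h$,
$$F(x_j'+t_jh)-F(x_j)=\big[F(x_j'+t_jh)-F(x_j')\big]+\big[F(x_j')-F(x_j)\big].$$
Divide by $t_j$ and apply (4) to all three differences. The result is $\varphi(v+h)=\varphi(h)+\varphi(v)$, so $v\in L$. Moreover,
$$\frac{F(x_j')-F(x_j)}{t_j}\to\varphi(v)\in\varphi(L)\setminus\{0\}.$$
By compactness of the sphere, $r$ can be reduced so that every chord of $\Sigma\cap\bar D$ makes an angle of at most $\pi/4$ with $L$, and every chord of its image does so with $\varphi(L)$. If $L=\{0\}$, this means that $\Sigma\cap\bar D=\{0\}$. The two sets are therefore graphs of $1$-Lipschitz maps on subsets of $L$ and $\varphi(L)$. Lipschitz extension gives $\Gamma$ and $\Gamma'$.

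For (c), inequality (5) with $x=0$ has two consequences for every sufficiently small $y$. All preimages of $y$ in $\bar D$ lie in $N\cap D$, and $\deg(F,D,y)=\deg\varphi$. If $y\notin F(\Sigma\cap\bar D)$, then constancy of the index shows that $y$ has exactly $|\deg\varphi|$ preimages in $D$. If $y\in F(\Sigma\cap\bar D)$, then it has exactly one, by (5). So $|\deg\varphi|\le1$ would make $F$ injective near $0$, contrary to $0\in\Sigma$. ∎

**Proof of Theorem 3.1.** By Lemma 3.4, it suffices to prove the assertions at a point of $\Sigma$ satisfying (4). After translations, assume the setting and notation of Lemma 3.5, and put $q:=\nu(\varphi)$. Two consequences of (5) will be used repeatedly: each point of $\Sigma\cap\bar D$ is alone in its fiber within $\bar D$, and preimages in $\bar D$ of small values are small.

*Step 1: the case $q=0$ is impossible.* Suppose that $\varphi$ is linear. Choose $y\notin\Sigma$ with $\|y\|<r/2$, let $x$ be a point of $\Sigma\cap\bar D$ nearest to $y$, and put $\rho:=\|y-x\|$. Since $0\in\Sigma$, one has $\rho\le\|y\|$. Thus $\mathbb B(y,\rho)\subset D\setminus\Sigma$. For $\|z-y\|=\rho$, inequality (5) gives
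$$\big\|F(z)-[F(x)+\varphi(y-x)]-\varphi(z-y)\big\|\le\tfrac c4\cdot2\rho<\|\varphi(z-y)\|.$$
Consequently,
$$\deg\big(F,\mathbb B(y,\rho),F(x)+\varphi(y-x)\big)=\operatorname{sign}\det\varphi.$$
The index of $F$ is constant on this ball, so $\operatorname{ind}(F,y)=\operatorname{sign}\det\varphi$. As this holds for all such $y$, Lemma 3.5(c) gives $|\deg\varphi|\ge2$. That is false for a linear map.

*Step 2: straightening the target.* Now $q\ge1$. A Lipschitz shear followed by an orthogonal map gives a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^n$ with $\Phi(0)=0$ and
$$\Phi(\Gamma')=Z:=\{0\}\times\mathbb R^{n-q}.$$
Put $G:=\Phi\circ F$. Let $V\subset\mathbb R^q\times\mathbb R^{n-q}$ be a product of small open balls about the origins, with $\bar V\cap G(\partial D)=\emptyset$. Let $U$ be the component of $D\cap G^{-1}(V)$ containing $0$, and put $A:=U\cap G^{-1}(Z)$.

Then $G:U\to V$ is proper, and $\Sigma\cap U\subset A$. Hence
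$$G:U\setminus A\to V\setminus Z\tag{6}$$
is a proper local homeomorphism. Each component of $U\setminus A$ is therefore a finite covering of a component of $V\setminus Z$. These statements remain valid if $V$ is reduced.

*Step 3: if $q=1$, then $F$ has type $0$.* Write $\Gamma=\{v+g(v):v\in L\}$, and let $e$ be a unit normal to $L$. For small $\delta$, the neighborhood
$$D_\delta:=\{v+g(v)+te:v\in L,\ \|v\|<\delta,\ |t|<\delta\}$$
lies in $D$, and $D_\delta\setminus\Gamma$ has two components. Fix such a $\delta$. The index of $F$ is constant on each component.

If the two values agreed, then the index would be constant on $D_\delta\setminus\Sigma$. This contradicts Lemma 3.5(c), since $|\deg\varphi|\le1$ by (2). So the values differ, which forces $\Gamma\cap D_\delta\subset\Sigma$.

It follows that $G$ maps $\Gamma\cap D_\delta$ injectively into $Z$. By invariance of domain, the image is a neighborhood of $0$ in $Z$. Reduce $V$ so that $V\cap Z$ lies in this image and $U\subset D_\delta$. Points of $\Sigma\cap\bar D$ are alone in their fibers, so $A=\Gamma\cap U$.

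The two components of $V\setminus Z$ are simply connected. Thus each component of $U\setminus\Gamma$ is mapped homeomorphically onto one of them, and so contains points arbitrarily near $0$. Considering a smaller neighborhood $D_{\delta'}\subset U$ shows that $U\setminus\Gamma$ has exactly two components, $U_+$ and $U_-$.

If these had different images, then $G$ would be injective on $U$, contrary to $0\in\Sigma$. After composing $\Phi$ with a reflection if necessary, both map onto the half of $V$ with positive first coordinate. Let $R$ be the reflection in $Z$. Define $H:=G$ on $U_+\cup A$ and $H:=R\circ G$ on $U_-$. Then $H$ is continuous and injective, so it is a homeomorphism onto an open set, and $G=W_0\circ H$.

*Step 4: if $q\ge2$, then $q=2$ and $F$ has type $k\ge2$.* This step is the covering argument familiar from [15]. Removing a relatively closed, locally flat submanifold of codimension at least two from a connected open set leaves a connected dense subset. Hence $U\setminus\Gamma$ is connected and dense in $U$, and so $U\setminus\Sigma$ is connected. On the latter set $G$ is a local homeomorphism, so $A\setminus\Sigma$ is again such a submanifold. Thus $U\setminus A$ is connected, and (6) is a connected covering with finitely many sheets, say $k$.

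Every point of $V$ has at most $k$ preimages in $U$. Indeed, a point of $G(\Sigma\cap U)$ has just one. At every preimage of any other point, $G$ is a local homeomorphism, so nearby points outside $Z$ have at least as many preimages. Since $G$ is not injective on $U$, it follows that $k\ge2$. The set $V\setminus Z$ is simply connected when $q\ge3$, so $q=2$.

Now $\pi_1(V\setminus Z)\cong\mathbb Z$, generated by a small loop around $Z$ at any point of $V\cap Z$. The connected $k$-sheeted covering (6) is therefore isomorphic to $W_k:V\setminus Z\to V\setminus Z$. That is, there is a homeomorphism $H:U\setminus A\to V\setminus Z$ with $G=W_k\circ H$.

No lift of a generating loop is closed, because $k\ge2$. So $G$ is not a local homeomorphism at any point of $A$. Hence $A=\Sigma\cap U$, and $G$ is injective on $A$.

Extend $H$ by setting $H:=G$ on $A$. The map $W_k$ preserves the distance to each point of $Z$, so
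$$\|H(x)-H(a)\|=\|G(x)-G(a)\|\qquad(x\in U,\ a\in A).$$
Thus $H$ is continuous and injective on $U$. It is a homeomorphism onto an open set, and $G=W_k\circ H$.

*Step 5: the remaining assertions.* In both surviving cases, $\varphi$ is planar and $F$ has type $k\ne1$ at $0$. By (1),
$$w(\varphi)=|\operatorname{ind}(F,0)|=|\operatorname{ind}(W_k,0)|=k.$$
This proves (a) and (b). The set $\Sigma\cap U=H^{-1}(Z)$ is a topological $(n-q)$-manifold contained in $\Gamma$. By invariance of domain it is open in $\Gamma$, which proves (c).

Finally, assume the additional bounds in the theorem. For every $p$ and all $p'$ sufficiently near $p$,
$$\tfrac12\|p'-p\|\le\|W_k(p')-W_k(p)\|\le(k+1)\|p'-p\|.$$
Since $W_k\circ H=\Phi\circ F$, the upper and lower limits of $\|H(y)-H(x)\|/\|y-x\|$ as $y\to x$ lie between two positive constants, uniformly for $x$ near $0$. The dilation criterion, applied to $H$ and to $H^{-1}$, shows that $H$ is bi-Lipschitz near $0$. ∎

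### 3.2. Relating Lipschitz invertibility and lexicographic derivatives

If $M\in\mathbb R^{n\times(n-2)}$ has independent columns, then $F^{(n-2)}_{x,M}$ is planar by (L1). For $n=2$, this map is understood to be $F'(x;\cdot)$. These maps correspond to the two-dimensional stage of the recursion in [4, 5]. The next theorem needs L-smoothness at a single point.

**Theorem 3.6.** *Let $F:X\to\mathbb R^n$ be L-smooth at $\bar x$. Then $F$ has a Lipschitz local inverse at $\bar x$ if and only if both of the following hold:*

*(i) the matrices in $\partial_{\rm B}F(\bar x)$ have nonzero determinants of a common sign;*

*(ii) $w\big(F^{(n-2)}_{\bar x,M}\big)=1$ for each $M\in\mathbb R^{n\times(n-2)}$ with independent columns.*

*Condition (i) ensures that the maps in (ii) are nondegenerate.*

When $F$ is L-smooth throughout $X$, Corollary 3.2 also gives a sufficient condition that involves only matrices.

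**Corollary 3.7.** *Let $F:X\to\mathbb R^n$ be L-smooth on $X$. Suppose that $(1-t)A+tA'$ is nonsingular whenever*
$$x\in X,\qquad A,A'\in\partial_{\rm L}F(x),\qquad\operatorname{rank}(A-A')\le2,\qquad t\in[0,1].$$
*Then $F$ is a local homeomorphism. If the inverses of the L-derivatives at points near $\bar x$ are uniformly bounded, then the local inverse at $\bar x$ is Lipschitz.*

*Proof.* Taking $A=A'$ shows that all L-derivatives are nonsingular. By (L2), each $\varphi=F'(x;\cdot)$ is nondegenerate.

Suppose that $\varphi$ is planar. For $v\in\operatorname{lin}\varphi$, the identity $\psi(h+tv)=\psi(h)+t\varphi(v)$ passes from $\psi=\varphi$ to all iterated derivatives. Hence all matrices in $\partial_{\rm L}F(x)$ agree on $\operatorname{lin}\varphi$, and any two differ by a matrix of rank at most two. Fix one of them, $A'$. By (L2) and the hypothesis, $(1-t)\varphi+tA'$ is nondegenerate for every $t\in[0,1]$. Thus $w(\varphi)=1$, and Corollary 3.2 applies.

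The last claim follows from (L2) and the dilation criterion. ∎

For L-smooth maps, Corollary 3.7 contains Clarke's theorem. Indeed, each $A\in\partial_{\rm L}F(x)$ satisfies $Ad\in\partial F(x)d$ for all $d$, where $\partial F$ is Clarke's generalized Jacobian [19]. Convex combinations inherit this property, and Clarke's condition holds uniformly near any point where it holds.

The improvement is strict. Take a smooth twist of the plane that equals $-I$ near $0$ and $I$ outside the unit disc. Insert rescaled copies into the discs $\mathbb B((2^{-j},0),4^{-j})$, $j\ge2$, and use the identity elsewhere. The resulting map is Lipschitz and everywhere differentiable, and it satisfies both hypotheses of Corollary 3.7. However, $\pm I\in\partial_{\rm B}F(0)$.

Rank two cannot be replaced by rank one. All L-derivatives of $W_2$ have determinant $2$, and the determinant is affine along rank-one segments.

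**Proof of Theorem 3.6.** Suppose that $F$ is bi-Lipschitz near $\bar x$. Its Jacobians there have uniformly bounded inverses, and their determinant signs equal the locally constant index. This gives (i). Every iterated derivative inherits the bi-Lipschitz bounds, so it is injective and has degree $\pm1$. This gives (ii).

Conversely, assume (i). After a reflection, $\det JF\ge\gamma>0$ at all points of differentiability near $\bar x$. Jacobian determinants converge weak-$*$ under locally uniform convergence of equi-Lipschitz maps [21]. Applied to difference quotients, this shows that every iterated derivative at $\bar x$ has Jacobian determinant at least $\gamma$ almost everywhere. In particular, all L-derivatives at $\bar x$ are nonsingular. By (L2), all iterated derivatives are nondegenerate.

Now assume (ii) as well, and put $\varphi:=F'(\bar x;\cdot)$. The first claim is that $|\deg\varphi|=1$. For $n=2$ this is (ii).

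For $n\ge3$, the map $\varphi$ satisfies the hypotheses of Theorem 3.1 on $\mathbb R^n$. Suppose that $\psi:=\varphi'(d;\cdot)$ is planar. If $d=0$, then $\psi=\varphi$; otherwise $d\in\operatorname{lin}\psi$ by (L1). Choose $M$ with $n-2$ independent columns in $\operatorname{lin}\psi$, with $d$ as the first column if $d\ne0$. Since $\psi'(m;\cdot)=\psi$ for $m\in\operatorname{lin}\psi$, one has $\psi=F^{(n-2)}_{\bar x,M}$. So $w(\psi)=1$. By Corollary 3.2, $\varphi$ is a local homeomorphism, and the claim follows.

The rest of the proof follows Ball's argument for Sobolev inverses [22]. By (1), there are small balls $D$ about $\bar x$ and $V$ about $F(\bar x)$ such that $V\cap F(\partial D)=\emptyset$ and $|\deg(F,D,y)|=1$ on $V$. Lipschitz maps carry null sets to null sets. Hence, for almost every $y\in V$, all preimages of $y$ in $D$ are points of differentiability, and each has index $+1$. Such a $y$ has exactly one preimage $g(y)$ in $D$.

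Put $U:=D\cap F^{-1}(V)$, and take $\xi\in C_c^\infty(V;\mathbb R^n)$. The field $\eta:=\operatorname{adj}(JF)\,(\xi\circ F)$ has compact support in $U$. Piola's identity, extended to Lipschitz maps by mollification, gives
$$\operatorname{div}\eta=(\det JF)\,(\operatorname{div}\xi)\circ F$$
in the sense of distributions. By the area formula, for each $i$,
$$\int_V g_i\operatorname{div}\xi\,dy=\int_U x_i\operatorname{div}\eta\,dx=-\int_U\eta_i\,dx=-\int_V\big[JF(g(y))^{-1}\xi(y)\big]_i\,dy.$$
Thus $g$ has bounded weak derivatives, and it agrees almost everywhere with a Lipschitz map $\tilde g$ on $V$.

Since $\det JF\ge\gamma$, the area formula shows that preimages in $U$ of null sets are null. Therefore $\tilde g(F(x))=x$ for almost every $x\in U$, and by continuity for every $x\in U$. So $F$ is injective on $U$, with a Lipschitz inverse. ∎

### 3.3. Relating metric regularity and strong regularity

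A continuous map $F$ is *metrically regular* at $\bar x$ if there is $\kappa>0$ such that
$$F(\bar{\mathbb B}(x,\rho))\supset\bar{\mathbb B}(F(x),\kappa\rho)\tag{7}$$
for all $x$ near $\bar x$ and all small $\rho$. This is equivalent to the *Aubin property* of $F^{-1}$ at $(F(\bar x),\bar x)$ [23]. *Strong regularity* requires, in addition, that the inverse be locally single-valued. For directionally differentiable Lipschitz maps, the windings account for the entire difference between these notions.

**Theorem 3.8.** *Let $F:X\to\mathbb R^n$ be locally Lipschitz and directionally differentiable on $X$, and metrically regular at $\bar x$. Then exactly one of the following holds:*

*(a) $F$ has a Lipschitz local inverse at $\bar x$;*

*(b) every neighborhood of $\bar x$ contains a point $x$ at which $F'(x;\cdot)$ is planar with some winding number $k\ge2$, and $F$ equals $W_k$ in bi-Lipschitz coordinates.*

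For the application, let $N_K$ and $\Pi_K$ denote the normal cone map of a closed convex set $K$ and the projection onto $K$. The set $K$ is *$C^2$-cone reducible* if, near each of its points, it is the preimage of a closed convex pointed cone under a $C^2$ submersion that sends the point to the vertex. Polyhedra, second-order cones, and semidefinite cones are examples [24].

**Corollary 3.9.** *Let $K\subset\mathbb R^n$ be a finite product of nonempty closed convex sets. Suppose that each factor is either $C^2$-cone reducible, or a cone in $\mathbb R^3$ whose projection is directionally differentiable. Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$, and put*
$$S(y):=\{x:y\in f(x)+N_K(x)\}.$$
*If $S$ has the Aubin property at a point $(\bar y,\bar x)$ of its graph, then $S$ has a single-valued Lipschitz localization there.*

The polyhedral case is due to Dontchev and Rockafellar [25], and the $C^2$-cone reducible case to Ma and Sun [26]. The additional factors permitted here include the exponential cone and all three-dimensional power cones. Their projections are Lipschitz and definable in an o-minimal structure [27], and so are directionally differentiable [4].

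Three lemmas are needed. The first is a form of a result of Fusek [28]; a short proof is included.

**Lemma 3.10.** *Under the hypotheses of Theorem 3.8, there is $c>0$ such that $\|F'(x;d)\|\ge c\|d\|$ for all $d$ and all $x$ near $\bar x$.*

*Proof.* Let $\lambda$ be a Lipschitz constant for $F$ near $\bar x$. Fix $x$ near $\bar x$ and a unit vector $d$, and put $\varphi:=F'(x;\cdot)$. By the Arzelà–Ascoli theorem, the maps $h\mapsto(\varphi(d+th)-\varphi(d))/t$ have a locally uniform limit $\psi$ along some sequence $t\downarrow0$.

Both the Lipschitz bound and (7) pass to $\varphi$ and then to $\psi$, at all points and radii. Homogeneity of $\varphi$ gives $\psi(h+sd)=\psi(h)+s\varphi(d)$. So $J\psi\,d=\varphi(d)$ and $|\det J\psi|\le\lambda^{n-1}\|\varphi(d)\|$ almost everywhere. The image of the closed unit ball under $\psi$ contains a ball of radius $\kappa$. The area formula yields $\kappa^n\le\lambda^{n-1}\|\varphi(d)\|$. ∎

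The second lemma is the angle count behind the theorem of Kuhn and Löwen [8].

**Lemma 3.11.** *If $\varphi\in\mathcal H$ is nondegenerate and planar, and its graph is a union of at most four convex cones, then $w(\varphi)\le1$.*

*Proof.* The graph of the induced planar map $\bar\varphi$ is also a union of at most four convex cones. Hence the circle can be divided into at most four arcs, each of length at most $\pi$, on whose sectors $\bar\varphi$ is linear.

Along an arc shorter than $\pi$, the argument of $\bar\varphi$ changes by less than $\pi$ in absolute value, because the chord is mapped onto a segment that avoids zero. By continuity, the change along a semicircle is at most $\pi$. There cannot be four semicircles, so the total change is less than $4\pi$ in absolute value. ∎

**Lemma 3.12.** *Let $K$ be as in Corollary 3.9. Then $\Pi_K$ is directionally differentiable. Whenever $\Pi_K'(z;\cdot)$ is planar, its graph is a union of at most four convex cones.*

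*Proof.* The space $\operatorname{lin}\varphi$ is isomorphic to the largest subspace whose translations preserve the graph of $\varphi$. So $\nu$ is unchanged when a linear automorphism carries one graph onto another. Also, $\nu$ is additive over products. A map with $\nu=0$ has a convex graph, and the graph of a map with $\nu=1$ is a union of two convex cones. It therefore suffices to treat a single factor $K\subset\mathbb R^m$ with $\nu(\Pi_K'(z;\cdot))=2$.

First suppose that the graph of $\Pi_K'(z;\cdot)$ is the image of the graph of $N_C$ under a linear automorphism, for some closed convex cone $C$. If translations by all multiples of $(a,b)$ preserve the graph of $N_C$, then they preserve its domain $C$ and its range $C^\circ$. Thus $a\in C\cap(-C)$ and $b\in C^\perp$. It follows that
$$\dim\operatorname{span}C-\dim(C\cap(-C))\le2.$$
So $C$ is polyhedral with at most four nonempty faces. The graph of $N_C$ is a union of one convex cone for each face, as required.

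This covers $C^2$-cone reducible sets. For these, $\Pi_K'(z;h)$ exists and is the minimizer of $\|d-h\|^2+\langle d,Qd\rangle$ over a closed convex cone $C$. Here $C$ and the symmetric matrix $Q$ depend only on $z$, and the quadratic form is convex on $C$ [24, 29]. Hence
$$d=\Pi_K'(z;h)\iff h\in d+Qd+N_C(d).$$

Now let $K\subset\mathbb R^3$ be a cone, and put $x:=\Pi_K(z)$ and $v:=z-x$. If $v=0$, then $\Pi_K'(z;\cdot)$ is the projection onto the tangent cone of $K$ at $z$ [30]. If $x=0$, the same fact for $K^\circ$ and the identity $\Pi_K=I-\Pi_{K^\circ}$ show that $\Pi_K'(z;\cdot)$ is again a projection onto a closed convex cone. Both cases have the preceding form with $Q=0$.

Otherwise, $x$ and $v$ are nonzero and orthogonal. Put $x_t:=\Pi_K(z+th)$ and $v_t:=z+th-x_t$. For real $\alpha,\beta$ and small $t>0$,
$$\Pi_K\big((1+t\alpha)x_t+(1+t\beta)v_t\big)=(1+t\alpha)x_t.$$
Differentiating at $t=0^+$ gives $\Pi_K'(z;h+\alpha x+\beta v)=\Pi_K'(z;h)+\alpha x$. So $x$ and $v$ lie in the lineality space, and $\nu\le1$ in this case. ∎

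**Proof of Theorem 3.8.** By Lemma 3.10, all hypotheses of Theorem 3.1, including the additional bounds, hold near $\bar x$. If $\bar x\notin\Sigma(F)$, then the dilation criterion gives (a), and (b) fails.

If $\bar x\in\Sigma(F)$, then (a) fails, and every neighborhood of $\bar x$ contains a point described by Theorem 3.1. Near $\bar x$ the map $F$ is open by (7), whereas $W_0$ is not. So the type of such a point is at least $2$, which gives (b). ∎

**Proof of Corollary 3.9.** Multiplying $f$ by a positive constant only rescales $y$, so assume that $\|Jf(\bar x)\|<1$. Consider the normal map
$$F(z):=f(\Pi_K(z))+z-\Pi_K(z),\qquad\bar z:=\bar x+\bar y-f(\bar x).$$
Then $F^{-1}(y)=\{x+y-f(x):x\in S(y)\}$ and $S=\Pi_K\circ F^{-1}$. The Aubin property of $S$ therefore makes $F$ metrically regular at $\bar z$. Moreover,
$$F'(z;h)=h+\big(Jf(\Pi_K(z))-I\big)\Pi_K'(z;h).$$
For $z$ near $\bar z$, the matrix in parentheses is invertible. Thus the graphs of $F'(z;\cdot)$ and $\Pi_K'(z;\cdot)$ differ by a linear automorphism.

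By Lemmas 3.11 and 3.12, alternative (b) of Theorem 3.8 cannot occur. So $F$ has a Lipschitz local inverse at $\bar z$. Composing it with $\Pi_K$ gives the required localization of $S$. ∎

## 4. Conclusion

For maps that are semidifferentiable and nondegenerate at every point, Theorem 3.1 reduces local invertibility in any finite dimension to a question about planar loops. For L-smooth maps, those loops are supplied by the recursion that underlies both lexicographic derivatives and directed subdifferentials. Together with the orientation of the limiting Jacobians, they decide whether a Lipschitz inverse exists (Theorem 3.6). Its L-derivatives are then given by [6].

The normal forms are asserted on a dense subset of $\Sigma(F)$, and other points can be more complicated. For instance, the product of two planar windings has a branch set consisting of two intersecting planes. The results concern square systems, and condition (ii) of Theorem 3.6 generally ranges over infinitely many matrices, so no complexity bound is claimed. Corollary 3.9 illustrates how the criterion can nevertheless be verified for a whole class of problems, by listing the planar derivatives that its nonsmooth ingredients admit.
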